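# Worst-Case False Edges in Auto-Regressive Identification of Undirected Networks with Latent Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear networks in which the *manifest* nodes are excited and measured, while the *latent* nodes are neither. Least-squares auto-regression of order $\tau$ reads the direct interactions among manifest nodes from its first coefficient. The existing guarantee for this method depends on the unknown latent subnetwork and degenerates as its stability margin shrinks. We ask how heavy a false edge the latent nodes can create when their number and stability margin are unrestricted. For undirected networks, we show that the answer is
$$(1+o(1))\,\frac{\log^2\tau}{2\pi^2\,\tau}.$$
Four manifest nodes suffice to produce this order of magnitude. The upper bound extends to contractive networks in which only the latent subnetwork is undirected. As a consequence, regularized auto-regression recovers the direct interactions from $N$ samples at rate $N^{-1/2}\log^{3/2}N$, uniformly over these latent subnetworks. Examples show that uniform convergence fails for directed latent subnetworks and for the manifest transfer function.

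## I. Introduction

Auto-regressive (AR) models are a standard tool for deciding which measured nodes of a network act on each other directly. Nozari, Zhao and Cortés [1] justified this practice when the unmeasured nodes receive no input. They proved that the least-squares auto-regressive (LSAR) estimate of order $\tau$ has asymptotic bias at most $\beta\tau\bar\rho^{\,\tau}$. Here $\bar\rho<1$ exceeds the spectral radius of the latent subnetwork, and $\beta$ depends on the entire network.

A user knows neither constant, and so cannot tell from this bound whether any particular order is large enough. In this paper we determine what a given order guarantees against all undirected latent subnetworks at once.

### Literature review

Convergence of finite-order predictor coefficients is classically controlled by Baxter's inequality [2], extended to multivariate long-memory models in [3]. Its constants depend on the process. Results on networks with latent nodes assume an acyclic latent subnetwork [4], a sparse plus low-rank structure [5], or a random graph model [6]. The work [7] truncates the AR expansion of consensus dynamics with hidden agents.

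For symmetric networks, Vu, Lokhov and Vuffray [8] recover the direct interactions from a difference of lagged covariances. Their identity requires every node, latent or not, to be excited with equal intensity. Their sample bound also grows as the inverse fourth power of the stability margin.

Guarantees without a stability margin are known for *prediction* in systems with real spectrum. They use specially designed spectral features [9], [10] or polynomial preconditioning [11], and do not address the bias of AR coefficients. To our knowledge, the worst case of this bias over undirected networks has not been studied.

We borrow two ideas. One is to cancel unknown modes with a scalar filter of small Euclidean norm, as in [12], [13]. The other is the Yovits–Jackson formula for causal filtering in white noise [14], which we use in logarithmic time.

### Statement of contributions

Our first contribution is a bias bound that involves neither the number of latent nodes nor a stability margin. Our second contribution is a matching construction, which identifies the worst-case false edge for undirected networks, including its constant (Theorem IV.3). Our third contribution is a finite-data guarantee with the same uniformity.

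### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\rho(\cdot)$ for the spectral radius, and $\preceq$ for the semidefinite order. For a sequence, $\|\{s\}\|^2=\sum_{k\ge0}\|s(k)\|^2$. Logarithms are natural and $t_+=\max(t,0)$. The letter $C$ denotes positive absolute constants that may change between occurrences. For $c\in\mathbb R^d$, we set
$$q_c(\lambda)=\lambda^d-\sum_{j=0}^{d-1}c_j\lambda^j .$$

## II. Problem formulation

Consider the network model of [1], with $n_m$ manifest nodes:
$$
\begin{bmatrix}x_m(k+1)\\x_l(k+1)\end{bmatrix}
=\underbrace{\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}}_{A}
\begin{bmatrix}x_m(k)\\x_l(k)\end{bmatrix}
+\begin{bmatrix}u(k)\\0\end{bmatrix},\qquad y(k)=x_m(k). \tag{1}
$$
Only $y$ is recorded.

**Assumption II.1.** We have $\rho(A)<1$ and $\rho(A_{22})<1$. The inputs $u(k)$ are i.i.d. with zero mean and covariance $I$.

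Except in Section V, the network is in its stationary regime, with state covariance
$$X=\sum_{k\ge0}A^k\operatorname{diag}(I_{n_m},0)(A^T)^k.$$
Direct interactions are described by $\tilde A_0=A_{11}$, and latent-mediated ones by $\tilde A_i=A_{12}A_{22}^{i-1}A_{21}$, $i\ge1$.

By the ergodic theorem, the LSAR estimates of order $\tau$ converge as the data length grows. Their limits are the matrices $\hat A_0,\dots,\hat A_{\tau-1}$ minimizing
$$\mathbb E\Big\|y(\tau)-\sum_{i=0}^{\tau-1}\hat A_i\,y(\tau-1-i)\Big\|^2 .$$

We call the network *undirected* if $A=A^T$. We call it *latent-undirected* if $A_{22}=A_{22}^T$ and $\|A\|\le1$. The second class contains the first and allows directed edges at manifest nodes. We set $\kappa=1$ for undirected networks and $\kappa=n_m$ for the other latent-undirected networks.

**Problem II.2** ***(Largest false edge).*** Determine the behavior, as $\tau\to\infty$, of
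$$
\mathcal B(\tau)=\sup\|\hat A_0-A_{11}\|,\qquad
\mathcal F(\tau)=\sup\{|\hat A_0(i,j)|:\ i\ne j,\ A_{11}(i,j)=0\}.
$$
Both suprema range over all undirected networks satisfying Assumption II.1, of any size.

Clearly $\mathcal F\le\mathcal B$. It is not evident that either quantity tends to zero, since the latent time constants may be far longer than $\tau$.

## III. Uniform identification of direct interactions

In this section we reduce the bias to an extremal problem for scalar polynomials. Eliminating the latent state from (1) gives
$$
z(k):=y(k+1)-\sum_{i=0}^k\tilde A_i\,y(k-i)=f(k)+u(k),\qquad f(k):=A_{12}A_{22}^kx_l(0). \tag{2}
$$
Let $\mathcal H$ be the linear span of the entries of $y(0),\dots,y(\tau-1)$. The entries of $y(0),z(0),\dots,z(\tau-2)$ form another basis of $\mathcal H$. Let $e(k)$ be the component of $f(k)$ orthogonal to $\mathcal H$, and put
$$K_k=\mathbb E[e(\tau-1)e(k)^T].$$

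**Lemma III.1** ***(The bias is an error covariance).*** For $0\le i\le\tau-2$,
$$
\hat A_i-\tilde A_i=K_{\tau-2-i}-\sum_{j=0}^{i-1}K_{\tau-1-i+j}\tilde A_j .
$$
In particular, $\hat A_0-A_{11}=K_{\tau-2}$.

*Proof.* Write
$$e(\tau-1)=f(\tau-1)-My(0)-\sum_{k=0}^{\tau-2}M_kz(k).$$
The inputs $u(k)$, $k\ge0$, are uncorrelated with $x(0)$. Hence $\mathbb E[e(\tau-1)u(k)^T]=-M_k$ for $k\le\tau-2$. Since $e(\tau-1)$ is orthogonal to $z(k)=f(k)+u(k)$, we obtain
$$M_k=\mathbb E[e(\tau-1)f(k)^T]=K_k.$$
The projection of $y(\tau)$ onto $\mathcal H$ is therefore
$$\sum_{i=0}^{\tau-1}\tilde A_i\,y(\tau-1-i)+My(0)+\sum_{k=0}^{\tau-2}K_kz(k).$$
Substitute the definition of $z$ and read off the coefficient of $y(\tau-1-i)$. ∎

The latent state may have arbitrarily large variance. The next result shows that two measurements nevertheless bound its remaining effect on the manifest nodes.

**Lemma III.2** ***(Uniform bound on the latent influence).*** For a latent-undirected network, let $Q=I-A_{22}^2$ and
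$$\xi=x_l(0)-Q^{-1}\big(A_{22}A_{21}y(0)+A_{12}^Ty(1)\big).$$
Then
$$\|A_{12}Q^{-1/2}\|\le1,\qquad \|Q^{-1/2}A_{21}\|\le1,\qquad \|\tilde A_i\|\le\frac2{i+1}.\tag{3}$$
Moreover, for every real polynomial $p$,
$$\operatorname{Cov}\big(A_{12}p(A_{22})\xi\big)\preceq\kappa\|p(A_{22})\|^2I.\tag{4}$$
The bound (4) also holds outside the stationary regime if $\operatorname{Cov}x(0)\preceq X$.

*Proof.* The latent blocks of $A^TA\preceq I$ and $AA^T\preceq I$ give the first two bounds in (3). For $i\ge1$, these imply
$$\|\tilde A_i\|\le\max_{|\lambda|\le1}(1-\lambda^2)|\lambda|^{i-1}\le\frac2{i+1},$$
and $\|\tilde A_0\|\le1$ is clear.

Let $D=I-A^TA\succeq0$. We claim that $DXD\preceq\kappa D$. If $A$ is symmetric, this follows from $X\preceq\sum_kA^{2k}=D^{-1}$. In general, taking traces in $X=AXA^T+\operatorname{diag}(I,0)$ gives $\operatorname{tr}(D^{1/2}XD^{1/2})=n_m$, which proves the claim with $\kappa=n_m$.

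By (1), $Q\xi=(Dx(0))_l-A_{12}^Tu(0)$. The two terms are uncorrelated, and the latent block of $D$ is $Q-A_{12}^TA_{12}$. Thus
$$\operatorname{Cov}(Q\xi)\preceq\kappa(Q-A_{12}^TA_{12})+A_{12}^TA_{12}\preceq\kappa Q.$$
So $\operatorname{Cov}\xi\preceq\kappa Q^{-1}$. Since $Q$ commutes with $A_{22}$, (4) follows from (3). ∎

We now introduce the convex program
$$\mathcal E_d(\theta)=\min_{c\in\mathbb R^d}\Big\{\|c\|^2+\theta\max_{0\le\lambda\le1}q_c(\lambda)^2\Big\}.$$

**Proposition III.3** ***(A bias bound for every order).*** For a latent-undirected network, $\tau\ge5$ and $d=\lfloor(\tau-3)/2\rfloor$,
$$\|\hat A_0-A_{11}\|\le\tfrac12\mathcal E_d(2\kappa).$$

*Proof.* Let $c$ attain $\mathcal E_d(2\kappa)$. For $2d+1\le k\le\tau-1$, set $p_k(\lambda)=\lambda^{k-2d}q_c(\lambda^2)$. By (2),
$$
f(k)=\sum_{j=0}^{d-1}c_jz(k-2d+2j)+A_{12}p_k(A_{22})(x_l(0)-\xi)+r(k),\tag{5}
$$
where
$$
r(k)=A_{12}p_k(A_{22})\xi-\sum_{j=0}^{d-1}c_ju(k-2d+2j).
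$$
The first two terms on the right of (5) have entries in $\mathcal H$. Hence $e(k)$ is also the component of $r(k)$ orthogonal to $\mathcal H$.

The sums in $r(\tau-1)$ and $r(\tau-2)$ involve inputs at positive times of opposite parity. They are therefore uncorrelated with each other and with $\xi$. By (4), the joint covariance $J$ of $e(\tau-1)$ and $e(\tau-2)$ satisfies
$$0\preceq J\preceq\Big(\|c\|^2+2\kappa\max_{[0,1]}q_c^2\Big)I=\mathcal E_d(2\kappa)I.$$
For unit vectors $v,w$, it follows that
$$
4v^TK_{\tau-2}w=\begin{bmatrix}v\\w\end{bmatrix}^TJ\begin{bmatrix}v\\w\end{bmatrix}-\begin{bmatrix}v\\-w\end{bmatrix}^TJ\begin{bmatrix}v\\-w\end{bmatrix}\le2\mathcal E_d(2\kappa).
$$
Lemma III.1 completes the proof. ∎

The following estimate is proved in the appendix.

**Lemma III.4** ***(Upper bound for the polynomial problem).*** Let $\theta\ge1$ and $\Lambda=\log(\theta d)\ge3$. If $d\ge C\Lambda^2$, then
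$$\mathcal E_d(\theta)\le\Big(1+\frac{C\log\Lambda}{\Lambda}+\frac{C\Lambda}{\sqrt d}\Big)\frac{\Lambda^2}{2\pi^2d}.$$

**Theorem III.5** ***(One model order serves all undirected latent subnetworks).*** Consider a latent-undirected network and let $\Lambda=\log(\kappa\tau)$. If $\tau\ge\max(5,C\Lambda^2)$, then
$$
\|\hat A_0-A_{11}\|\le\Big(1+\frac{C\log\Lambda}{\Lambda}+\frac{C\Lambda}{\sqrt\tau}\Big)\frac{\Lambda^2}{2\pi^2\tau}.
$$
Furthermore, for $1\le i\le\tau/2$,
$$\|\hat A_i-\tilde A_i\|\le C\log(i+2)\,\frac{\Lambda^2}{\tau}.$$

*Proof.* The first bound combines Proposition III.3 and Lemma III.4.

For the second, use the identity (5) with $d=\lfloor\tau/5\rfloor$. It gives $\operatorname{Cov}e(k)\preceq C\Lambda^2\tau^{-1}I$ for $\tau/2-2\le k\le\tau-1$. By Cauchy–Schwarz, $\|K_k\|\le C\Lambda^2/\tau$ in this range. Now apply Lemma III.1 and (3). ∎

**Remark III.6** ***(Choice of model order).*** Suppose the nonzero direct weights of an undirected network have magnitude at least $\alpha$. Thresholding $\hat A_0$ at $\alpha/2$ recovers the manifest graph exactly once
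$$\tau\ge(1+o(1))\frac{\log^2(1/\alpha)}{\pi^2\alpha},\qquad\alpha\to0.$$
This order depends on $\alpha$ alone. □

## IV. Networks that create the largest false edges

Here we show that the first bound of Theorem III.5 is asymptotically attained. We attach a manifest node to a slow network whose latent modes are well excited but only weakly observed.

### A. From slow latent modes to a false edge

**Lemma IV.1** ***(Construction of a false edge).*** Let $d=\tau-1\ge2$ and $a,\eta\in(0,1]$. Let $S$ be an undirected network with nonnegative weights and $n'$ manifest nodes. Suppose that its latent block is $S_{22}=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and that, with $X_S$ its stationary covariance,
$$\|S\|\le1-a,\qquad\|S_{21}\|\le a,\qquad X_S\succeq\frac{\eta^2}{a}I.\tag{6}$$
For a probability vector $w$, suppose also that
$$V_0:=\min_{c\in\mathbb R^d}\Big\{\|c\|^2+\frac{\eta^3}{64}\sum_jw_jq_c(\lambda_j)^2\Big\}\ge\frac1d.$$
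Then there is an undirected network with $2n'+2$ manifest nodes, $2n$ latent nodes, nonnegative weights and no self-loops, in which two distinct nonadjacent manifest nodes receive an LSAR weight of at least $(1-d^{-1/2})V_0$.

*Proof.* Add a manifest node $0$, joined to latent node $j$ with weight $\gamma_j=\frac12\sqrt{a\eta w_j}$. Padding $\gamma$ with zeros at the manifest nodes of $S$ where needed, the new matrix is
$$A=\begin{bmatrix}0&\gamma^T\\\gamma&S\end{bmatrix}.$$
Since $\|\gamma\|^2=a\eta/4<a$, we have $I\pm S-\gamma\gamma^T\succ0$. Thus $A$ is stable. The rest of the proof has three steps.

*(i) The latent modes remain excited.* For any vector $v$, write $A^kv=(x_0(k),s(k))$, and let $s_m$ be the manifest part of $s$. By symmetry of $A$,
$$v^TXv=\|\{x_0\}\|^2+\|\{s_m\}\|^2.$$
We have $s(k)=S^ks(0)+h(k)$, where $h(0)=0$ and, for $k\ge1$,
$$h(k)=S^{k-1}\gamma x_0(0)+\sum_{i=1}^{k-1}S^{k-1-i}\gamma\gamma^Ts(i-1).$$
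Both $\sum_k\|S^k\|$ and $\sum_k\|S^k\|^2$ are at most $1/a$. Therefore
$$\|\{h\}\|\le\tfrac12|x_0(0)|+\tfrac\eta4\|\{s\}\|,\qquad \|\{s\}\|\le a^{-1/2}\|s(0)\|+\|\{h\}\|.$$
Together these give $\|\{h\}\|\le|x_0(0)|+\frac\eta2a^{-1/2}\|s(0)\|$. On the other hand, (6) gives
$$\eta a^{-1/2}\|s(0)\|\le\|\{s_m\}\|+\|\{h\}\|.$$
Combining the last two inequalities and squaring yields
$$v^TXv\ge\frac{\eta^2}{8a}\|s(0)\|^2.\tag{7}$$

*(ii) A false self-loop appears.* Use the subscript $0$ for entries at node $0$, and let $z'$ collect the other entries of $z$. For some coefficients $\ell,c_k,b_k$,
$$e_0(d)=f_0(d)-\ell^Ty(0)-\sum_{k<d}\big(c_kz_0(k)+b_k^Tz'(k)\big).$$
By (2), the coefficient of $x_l(0)$ in this expression is
$$v_l=q_c(S_{22})\gamma-\sum_{k<d}S_{22}^kS_{21}b_k.$$
The last sum has norm at most $\sqrt a\,\|b\|$, where $\|b\|^2=\sum_k\|b_k\|^2$. By (7), the variance $V=\mathbb Ee_0(d)^2$ satisfies
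$$
V\ge\|c\|^2+\|b\|^2+\frac{\eta^2}{8a}\|v_l\|^2
\ge\|c\|^2+\frac{\eta^2}{16a}\|q_c(S_{22})\gamma\|^2\ge V_0 .
$$
Next apply (4) to $p(\lambda)=\lambda^d-\lambda^{d-1}$, whose magnitude is at most $1/d$ on $[0,1]$. This gives $\mathbb E(e_0(d)-e_0(d-1))^2\le d^{-2}$. By Lemma III.1 and $V\ge1/d$,
$$\hat A_0(0,0)=\mathbb E[e_0(d)e_0(d-1)]\ge V-\sqrt V/d\ge(1-d^{-1/2})V_0.$$

*(iii) The loop becomes an edge.* Take the bipartite double cover $A\otimes E$, where $E=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, and declare both copies of each manifest node manifest. Normalized sums and differences of the copies split this network into $A$ and $-A$, with uncorrelated inputs.

Replacing $A$ by $-A$ multiplies the lag-$k$ output covariance by $(-1)^k$, and so changes the sign of $\hat A_0$. The first LSAR coefficient of the cover is therefore $\hat A_0\otimes E$. The two copies of node $0$ are nonadjacent and receive the weight $\hat A_0(0,0)$. ∎

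### B. The sharp constant

We need a converse to Lemma III.4, also proved in the appendix.

**Lemma IV.2** ***(Lower bound for the polynomial problem).*** Let $d$ be sufficiently large, $L=\log d$ and $a=1/(dL)$. There are finitely many points $\lambda_j\in[1-3L^2/d,\,1-2a]$ and a probability vector $w$ such that, for all $\theta\in[d^{-1/2},1]$ and $c\in\mathbb R^d$,
$$\|c\|^2+\theta\sum_jw_jq_c(\lambda_j)^2\ge\Big(1-\frac CL\Big)\frac{\log^2(\theta d/L)}{2\pi^2d}.$$

**Theorem IV.3** ***(Worst-case false edge in undirected networks).*** As $\tau\to\infty$, both $\mathcal F(\tau)$ and $\mathcal B(\tau)$ are of the form
$$\Big(1+O\Big(\frac{\log\log\tau}{\log\tau}\Big)\Big)\frac{\log^2\tau}{2\pi^2\tau}.$$
The same holds if the networks are required to have nonnegative weights and no self-loops.

*Proof.* The upper bound is Theorem III.5 with $\kappa=1$.

For the lower bound, take $d=\tau-1$ and $L,a,\lambda_j,w$ from Lemma IV.2. Let
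$$S=\bigoplus_j\begin{bmatrix}\lambda_j&a\\a&\lambda_j\end{bmatrix},$$
with one manifest and one latent node in each block. The first two conditions in (6) hold.

Block $j$ has eigenvalues $\mu_\pm=\lambda_j\pm a$. In its eigenbasis, its stationary covariance is $\frac12[(1-\mu_s\mu_t)^{-1}]_{s,t\in\{+,-\}}$. This matrix has trace at most $(1-\mu_+^2)^{-1}$ and determinant
$$\frac{a^2}{(1-\mu_+^2)(1-\mu_-^2)(1-\mu_+\mu_-)^2}.$$
Its smallest eigenvalue is thus at least $a^2/(1-\mu_-^2)^3$. Since $1-\mu_-^2\le(2L)^3a$, the last condition in (6) holds with $\eta=(2L)^{-9/2}$.

Lemma IV.2 with $\theta=\eta^3/64$ now gives
$$V_0\ge\Big(1-\frac{C\log L}L\Big)\frac{L^2}{2\pi^2d},$$
and Lemma IV.1 concludes the proof. ∎

### C. A fixed number of manifest nodes

In the preceding construction the number of manifest nodes grows with $\tau$. This growth is not the source of the factor $\log^2\tau$.

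**Proposition IV.4** ***(Four manifest nodes suffice).*** For every sufficiently large $\tau$, some undirected network with four manifest nodes and $O(\log\tau)$ latent nodes has a false edge of weight at least $\log^2\tau/(C\tau)$.

*Proof.* Put $d=\tau-1$, $\varrho=e^{-1/d}$ and $a=(1-\varrho)/2$. Let $n=\lfloor\epsilon_0\log d\rfloor$ for a sufficiently small absolute constant $\epsilon_0>0$.

For a polynomial $P$ of degree at most $n+1$, let $|P|_1$ be the sum of the magnitudes of its coefficients $P_j$, and let $\|P\|$ be its $L^2[1/e,1]$ norm. Expansion in the Legendre polynomials of this interval gives $|P|_1\le e^{Cn}\|P\|$. The sum $\sum_{k<d}P(\varrho^k)^2$ differs from $d\int_{1/e}^1P(x)^2\,dx/x$ by at most the total variation of $P^2$, which is at most $|P|_1^2$. For small $\epsilon_0$, it follows that
$$\tfrac d2\|P\|^2\le\sum_{k<d}P(\varrho^k)^2\le4d\|P\|^2.\tag{8}$$

Set $\lambda_j=\varrho^j$. Let $S$ be a star with edge weights $\beta=a/\sqrt n$. Its latent leaves have self-weights $\lambda_1,\dots,\lambda_n$, and its manifest center has self-weight $\lambda_{n+1}$. The first two conditions in (6) hold.

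To verify the third, let $s(k)=S^ks(0)$. Define the operators $(T_jx)(k)=\sum_{0\le i<k}\lambda_j^{k-1-i}x(i)$, each of $\ell^2$-norm at most $1/(2a)$. Eliminating the leaves gives
$$
\Big(s_m-\beta^2T_{n+1}\sum_{j\le n}T_js_m\Big)(k)
=\lambda_{n+1}^ks_m(0)+\beta\sum_{j\le n}s_j(0)\frac{\lambda_j^k-\lambda_{n+1}^k}{\lambda_j-\lambda_{n+1}} .
$$
The left side has $\ell^2$-norm at most $\frac54\|\{s_m\}\|$. The right side equals $P(\varrho^k)$ for a polynomial with $s_m(0)=P(1)$ and $|s_j(0)|\le2n^{3/2}|P_j|$. By (8),
$$s(0)^TX_Ss(0)=\|\{s_m\}\|^2\ge de^{-Cn}\|s(0)\|^2.$$
So (6) holds with $\eta=e^{-Cn}$. Put $\theta=\eta^3/64$ and $w_j=1/n$.

The Legendre reproducing kernel at the endpoint $1/e$ is a polynomial $R\neq0$ of degree below $n$ with $R(1/e)^2\ge n^2\|R\|^2$. Now take $P(x)=xR(x)$. For every $c$,
$$P(1/e)=\sum_{k<d}c_kP(\varrho^k)+\sum_{j=1}^nP_jq_c(\lambda_j).$$
Take $c$ attaining $V_0$. Cauchy–Schwarz and (8) give, for small $\epsilon_0$,
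$$e^{-2}n^2\|P\|^2\le P(1/e)^2\le V_0\Big(4d\|P\|^2+\frac n\theta|P|_1^2\Big)\le5dV_0\|P\|^2 .$$
Hence $V_0\ge n^2/(5e^2d)$, and Lemma IV.1 applies. ∎

## V. Identification from finite data

A uniform bias bound does not by itself give a uniform sample bound, because the network may mix arbitrarily slowly. We now show that slow mixing causes no difficulty.

For $k=\tau,\dots,N-1$, let $\vec y$ have columns $y(k+1)$, and let $\Phi$ have columns stacking $y(k),\dots,y(k-\tau+1)$. Let $\hat A_0^N$ be the first block of the regularized estimate $\vec y\,\Phi^T(\Phi\Phi^T+I)^{-1}$.

We use two standard facts.

- **(F1)** Let $Z$ be a polynomial of degree at most two in Gaussian variables, with values in a Euclidean space. Then $\|Z\|\le C\log(2/\delta)(\mathbb E\|Z\|^2)^{1/2}$ with probability at least $1-\delta$. This follows from Gaussian hypercontractivity [15].
- **(F2)** Let $\psi_k$ be predictable vectors and $g_k$ adapted, conditionally standard Gaussian scalars. Put $V=I+\sum_k\psi_k\psi_k^T$. Then $\|V^{-1/2}\sum_kg_k\psi_k\|^2\le\log\det V+2\log(1/\delta)$ with probability at least $1-\delta$ [16, Thm. 1].

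**Theorem V.1** ***(Nearly parametric rate without a stability margin).*** Consider a latent-undirected network with Gaussian inputs and $x(0)=0$. Let $\tau$ and $\Lambda$ be as in Theorem III.5, let $N\ge2\tau$ and $\delta\in(0,1)$, and put
$$\varepsilon=n_m\log(2/\delta)\Big(\frac{\Lambda^2}\tau+\frac{\tau\log N}N\Big).$$
If $\varepsilon\le1/C$, then $\|\hat A_0^N-A_{11}\|\le C\varepsilon$ with probability at least $1-\delta$.

In particular, for fixed $\delta$, the choice $\tau=\lceil\sqrt{N\log N}\rceil$ gives an error of $O(n_mN^{-1/2}\log^{3/2}N)$.

*Proof.* Take $d,c$ as in Proposition III.3. Use (2) and (5) at time $2d+1$, and then translate the time origin. This is allowed because $\operatorname{Cov}x(k)\preceq X$ for all $k$. For $k\ge\tau-1$ we obtain
$$y(k+1)=\sum_{i=0}^{\tau-2}B_iy(k-i)+u(k)+\tilde r(k),\qquad B_0=A_{11}.$$
Here $\tilde r(k)$ depends only on inputs up to time $k-2$, and $\operatorname{Cov}\tilde r(k)\preceq C\Lambda^2\tau^{-1}I$. From (3) and $\sum_j|c_j|\le C\Lambda$, we also have
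$$\sum_i\|B_i\|\le C\Lambda\log\tau\le C\sqrt{n_m\tau}.$$

The regularized estimate is the ordinary regression of $[\vec y\ \ 0]$ on $[\Phi\ \ I]$. Let $\Psi$ be $[\Phi\ \ I]$ without its first block row, and let $\Pi$ be the orthogonal projection onto the row space of $\Psi$. Define
$$
\begin{aligned}
W&=[\vec y\ \ 0]-[B_0\ \cdots\ B_{\tau-2}\ \ 0]\,[\Phi\ \ I]=[U+R\ \ \ M],\\
W'&=[I\ \ {-B_0}\ \cdots\ {-B_{\tau-2}}]\,[\Phi\ \ I]=[U'+R'\ \ \ M'].
\end{aligned}
$$
The matrices $U,R,U',R'$ have columns $u(k),\tilde r(k),u(k-1),\tilde r(k-1)$, respectively, and $\|M\|^2,\|M'\|^2\le Cn_m\tau$. Eliminating the other regressors from the normal equations (the Frisch–Waugh identity) gives
$$\hat A_0^N-A_{11}=W(I-\Pi)W'^T\big(W'(I-\Pi)W'^T\big)^{-1}.\tag{9}$$

Each of
$$UU'^T,\quad UR'^T,\quad RU'^T,\quad U'R'^T,\quad U'U'^T-(N-\tau)I$$
is a sum of martingale differences, so its Frobenius norm has root mean square at most $Cn_m\sqrt N$. The squared Frobenius norms of $R$ and $R'$ have root mean square at most $Cn_mN\Lambda^2/\tau$. Since $\sqrt N\le N/\tau+\tau$, (F1) bounds all these quantities by $CN\varepsilon$, with probability at least $1-\delta/2$.

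The data column of $\Psi$ with index $k$ depends only on inputs up to time $k-2$. Thus (F2) applies with $g_k=v^Tu(k)$ and with $g_k=v^Tu(k-1)$, for any unit vector $v$. Since $\operatorname{Cov}y(k)\preceq NI$, Markov's inequality and the arithmetic–geometric mean inequality give
$$\log\det(\Psi\Psi^T)\le n_m\tau\log(1+4N^2/\delta)$$
with probability at least $1-\delta/4$. Take a union bound in (F2) over a $\frac12$-net of at most $5^{n_m}$ vectors $v$, with total failure probability $\delta/4$. This yields
$$\|[U\ \ 0]\Pi\|^2+\|[U'\ \ 0]\Pi\|^2\le CN\varepsilon.$$

On the intersection of these events, all four quantities
$$\|WW'^T\|,\quad\|W'W'^T-(N-\tau)I\|,\quad\|W\Pi\|^2,\quad\|W'\Pi\|^2$$
are at most $CN\varepsilon$. Hence $\|W(I-\Pi)W'^T\|\le CN\varepsilon$. For small $\varepsilon$ we also have $W'(I-\Pi)W'^T\succeq\frac N4I$. The result follows from (9). ∎

## VI. Examples

Two exact computations mark the limits of uniform identification.

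**Example VI.1** ***(Directed latent path).*** Take manifest nodes $1,2,3$ and a path $1\to l_1\to\dots\to l_\tau$ of unit weights through latent nodes. Add a latent node $l_{\tau+1}$, edges $l_\tau\to2$ and $l_\tau\to l_{\tau+1}$ of weight $1/\sqrt2$, and an edge $l_{\tau+1}\to3$ of weight $1$. Then $A$ is nilpotent, $\|A\|=1$, and $y_1$ is white noise. Moreover,
$$y_2(k)=\tfrac1{\sqrt2}y_1(k-\tau-1)+u_2(k-1),\qquad y_3(k+1)=\tfrac1{\sqrt2}y_1(k-\tau-1)+u_3(k).$$
The only regressor correlated with $y_3(k+1)$ is $y_2(k)$, and it is uncorrelated with all other regressors. Thus $\hat A_0(3,2)=1/3$, although $A_{11}=0$. Without symmetry of $A_{22}$, the worst-case bias does not tend to zero. □

**Example VI.2** ***(The manifest transfer function).*** Take one manifest and one latent node, with
$$A=\begin{bmatrix}0&\gamma\\\gamma&\lambda\end{bmatrix},\qquad\gamma^2=\frac{1-\lambda}2,\qquad0<\lambda<1.$$
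The transfer function $T(\zeta)=(\zeta-\gamma^2/(\zeta-\lambda))^{-1}$ has $\|T\|_\infty=T(1)=2$. As $\lambda\to1$, it converges boundedly to $1/\zeta$ almost everywhere on the unit circle. The output covariances therefore tend to those of white noise, and for fixed $\tau$ all LSAR coefficients tend to zero. The fitted transfer function then tends to $1$ at $\zeta=1$.

So the worst-case $H_\infty$ error over undirected networks is at least $1$ at every order, even though their direct interactions are identified uniformly. □

## VII. Conclusions

We have shown that the largest false edge that passive latent nodes can create in an undirected network is asymptotic to $\log^2\tau/(2\pi^2\tau)$. The model order and data length needed to recover direct interactions can therefore be chosen without knowing the size or stability margin of the latent subnetwork. For a fixed number $n_m\ge4$ of manifest nodes, our results determine the order $\log^2\tau/\tau$ but leave the best constant open. Another open question is the corresponding law when the latent nodes receive inputs.

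## Appendix

For $g\in L^2(0,1)$, write $F_g(\zeta)=\int_0^1g(t)t^{\zeta-1/2}dt$. By the Paley–Wiener theorem in the variable $-\log t$, the map $g\mapsto F_g$ is a bijection onto the Hardy space $H^2$ of the right half-plane, and
$$\|g\|^2=\frac1{2\pi}\int_{\mathbb R}|F_g(\mathrm i\nu)|^2d\nu.$$

### Proof of Lemma III.4

*(i) A continuous filter.* Let $b=(\Lambda+\log\Lambda)/\pi$, so that $1\le b\le\sqrt d$. For $\operatorname{Re}\zeta>0$, define
$$
h(\nu)=\frac\pi2(b-|\nu|)_+,\qquad
\varphi(\zeta)=\frac1\pi\int\frac{h(\nu)\,d\nu}{\zeta-\mathrm i\nu},\qquad
G(\zeta)=\frac{\zeta-1/2}{\zeta+1/2}\,e^{-\varphi(\zeta)}.
$$
The real part of $\varphi$ is the Poisson integral of $h$, so $|G|\le1$. At infinity,
$$G(\zeta)=1-(1+b^2/2)\zeta^{-1}+O(|\zeta|^{-2}).$$
Hence $1-G=F_g$ for a real $g\in L^2(0,1)$.

We have $|1-G|^2\le2\operatorname{Re}(1-G)$. Poisson's formula for the nonnegative function $\operatorname{Re}(1-G)$ and monotone convergence then give
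$$
\|g\|^2\le\frac1\pi\int\operatorname{Re}(1-G(\mathrm i\nu))\,d\nu=\lim_{x\to\infty}x(1-G(x))=1+\frac{b^2}2 .
$$

*(ii) Discretization.* Let $B_k(t)=\binom dkt^k(1-t)^{d-k}$ and $g_k=\int_0^1gB_k$. Set
$$p(\lambda)=\lambda^d-\sum_{k=0}^dg_k\lambda^k=\lambda^d-\int_0^1g(t)(1-t+t\lambda)^d\,dt.$$
Since $\int_0^1B_k=1/(d+1)$ and $\sum_kB_k=1$, Cauchy–Schwarz gives
$$\sum_kg_k^2\le\frac{1+b^2/2}{d+1}.\tag{10}$$

*(iii) The size of $p$.* For $x>0$ and $0<\sigma<1/2$, Mellin inversion of the beta integral gives
$$(1-x)_+^d=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=\sigma}M(s)x^{-s}ds,\qquad M(s)=\frac1s\prod_{j=1}^d\Big(1+\frac sj\Big)^{-1}.$$
By Fubini's theorem, for $0<x\le1$,
$$p(1-x)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}s=\sigma}M(s)\,G(\tfrac12-s)\,x^{-s}ds.$$
The zero of $G$ at $1/2$ cancels the pole of $M$ at $0$. Letting $\sigma\to0$, we obtain
$$
\max_{[0,1]}|p|\le\frac1{2\pi}\int\frac{\omega(\nu)\,e^{-\operatorname{Re}\varphi(1/2+\mathrm i\nu)}}{\sqrt{1+\nu^2}}\,d\nu,\qquad
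\omega(\nu)=\prod_{j=1}^d\Big(1+\frac{\nu^2}{j^2}\Big)^{-1/2}.\tag{11}
$$

Let $Z$ be a Cauchy variable of scale $1/2$, so that $\Pr(|Z|>x)\le\min(1,1/(\pi x))$. Then
$$
\operatorname{Re}\varphi(\tfrac12+\mathrm i\nu)=\mathbb Eh(\nu+Z)\ge h(\nu)-\tfrac\pi2\mathbb E\min(|Z|,b)\ge h(\nu)-\tfrac12\log(e\pi b).
$$
The product formula for $\sinh$ gives
$$\omega(\nu)^2\le\frac{\pi\nu}{\sinh\pi\nu}\,e^{\nu^2/d}\le(1+2\pi|\nu|)\,e^{-\pi|\nu|+\nu^2/d}.$$
For $|\nu|\le b$, the integrand in (11) is therefore at most $C\sqrt b\,e^{-\pi b/2}(1+|\nu|)^{-1/2}$. For $|\nu|>b$, it is at most $\omega(b)\sqrt{1+b^2}/(1+\nu^2)$, because $\omega(\nu)\sqrt{1+\nu^2}$ is nonincreasing in $|\nu|$. Integrating both bounds gives
$$\max_{[0,1]}|p|\le Cb\,e^{-\pi b/2}.$$

*(iv) Normalization.* By (10), $|g_d|\le Cb/\sqrt d\le1/2$. The monic polynomial $p/(1-g_d)$ shows that
$$\mathcal E_d(\theta)\le\Big(1+\frac{Cb}{\sqrt d}\Big)\Big(\frac{1+b^2/2}d+C\theta b^2e^{-\pi b}\Big).$$
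Since $\theta e^{-\pi b}=1/(d\Lambda)$, the claim follows. ∎

### Proof of Lemma IV.2

*(i) A continuous inequality.* This step is the lower-bound half of the Yovits–Jackson formula. Let $g$ be a real step function on $(0,1)$ that vanishes near $0$, and put
$$\psi(x)=e^{-x}-\int_0^1g(t)e^{-xt}dt.$$
We claim that, for $\Theta\ge1$,
$$\|g\|^2+\Theta\int_0^\infty\psi(x)^2dx\ge\frac{\log^2\Theta}{2\pi^2}.\tag{12}$$

Write $F=F_g$, $G=1-F$ and $\Sigma(\nu)=\pi\Theta/\cosh\pi\nu$. The Mellin transform of $\psi$ at $\frac12-\mathrm i\nu$ is $\Gamma(\frac12-\mathrm i\nu)G(\mathrm i\nu)$. By Plancherel's theorem, the left side of (12) equals $\frac1{2\pi}\int(|F|^2+\Sigma|G|^2)\,d\nu$, with $F,G$ evaluated at $\mathrm i\nu$. Using $t-1\ge\log t$,
$$|F|^2+\Sigma|G|^2=(1+\Sigma)|G|^2-1+2\operatorname{Re}F\ge\log(1+\Sigma)+2\log|Ge^F|.$$

The function $H=Ge^F$ is entire. In the closed right half-plane it is bounded and equals $1+O(|\zeta|^{-2})$. By subharmonicity, for $x>0$,
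$$x\log|H(x)|\le\frac1\pi\int\frac{x^2}{x^2+\nu^2}\log|H(\mathrm i\nu)|\,d\nu.$$
Letting $x\to\infty$ gives $\int\log|H(\mathrm i\nu)|\,d\nu\ge0$. Finally, $\log(1+\Sigma(\nu))\ge(\log\Theta-\pi|\nu|)_+$, and integration proves (12).

*(ii) Passage to polynomials.* Let $t_0=d/L$ and $T=d+t_0$. Let $\alpha$ be a random variable with density $2t_0e^{-2t_0\alpha}$ on $(0,\infty)$. Given $c$, define $c(t)=c_k$ on $[k,k+1)$ for $0\le k<d$, and $c(t)=0$ elsewhere. With $\chi=(1-e^{-\alpha})/\alpha$,
$$\tilde q(\alpha):=e^{-\alpha d}-\int c(t)e^{-\alpha t}dt=\chi\,q_c(e^{-\alpha})+(1-\chi)e^{-\alpha d}.$$
Since $0\le1-\chi\le\min(1,\alpha/2)$, we have $\tilde q(\alpha)^2\le2q_c(e^{-\alpha})^2+2d^{-2}$.

Take $g(t)=Tc(Tt-t_0)$ in step (i). Then $\|g\|^2=T\|c\|^2$ and $\psi(T\alpha)=e^{-\alpha t_0}\tilde q(\alpha)$. It follows that $\mathbb E\tilde q^2=(2t_0/T)\int\psi^2$. Applying (12) with $\Theta=\theta t_0$ yields
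$$\|c\|^2+\theta\,\mathbb Eq_c(e^{-\alpha})^2\ge\frac{\log^2(\theta d/L)}{2\pi^2T}-\frac1{d^2}.\tag{13}$$

*(iii) Location of the modes.* We may assume $\|c\|\le1$, since otherwise the lemma is immediate. Let $\varrho=1-2a$ and apply (13) to the monic polynomial $\varrho^{-d}q_c(\varrho\,\cdot)$. Its lower coefficients have norm at most $\varrho^{-d}\|c\|$. Hence (13) remains true with $\varrho e^{-\alpha}$ in place of $e^{-\alpha}$, after multiplying its right side by $\varrho^{2d}\ge1-4/L$.

Next replace $\alpha$ by $\min(\alpha,2L^2/d)$. This changes $\alpha$ with probability $d^{-4}$. Since $q_c^2\le4d$ on $[0,1]$, the expectation changes by at most $4d^{-3}$. The resulting variable
$$\lambda=\varrho\,e^{-\min(\alpha,\,2L^2/d)}$$
lies in $[1-3L^2/d,\,1-2a]$, and its law satisfies the asserted inequality.

By Carathéodory's theorem, some probability measure with at most $2d+1$ atoms in this interval has the same first $2d$ moments. Its atoms and weights are the required $\lambda_j$ and $w_j$. ∎
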